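# Rounds, Reads and Value Width: Sharp Length Limits for Adaptive Attention Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

How long a context can attention search when its queries may depend on earlier reads? We study the task of deciding whether all $D$ known token types occur among $T$ tokens. A reader makes $K$ tokenwise softmax reads in $r$ rounds. Values lie in $[0,1]^m$, each pooled coordinate suffers adversarial noise $\eta$, and computation between rounds is unrestricted. Put $g=D/K$ and $\kappa=\max\{1,\sqrt{g/\log m}\}$. For each fixed $r\ge2$, with $r\le K\le c_rD$, $m\ge D^2$ and $\eta\le c_r/g$, the largest solvable length is, up to factors depending only on $r$,
$$D\,(\eta g)^{-2}(\eta\kappa)^{-(r-2)}.$$
The construction is deterministic and adapts only its scores. The converse holds for randomized readers on one input distribution. Thus extra value width gains only a constant factor in two rounds, but can gain a power of $D$ from the third round on. With unrestricted rounds and width, small $\eta$ and $T\ge2D$, deterministic readers need $\Theta(\min\{D,\,1+\eta D+\log T/\log(1/\eta)\})$ reads, and this many suffice. The static threshold $K\ge D$ therefore survives adaptivity, but at small noise it binds only at lengths exponential in $D$.

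## 1 Introduction

*Retrieval Capacity and Robustness of Static Attention* (Anonymous, 2026) proves that one round of pooling decides coverage of $D$ types, stably and at every length, exactly when it has $K\ge D$ reads. Its proof shows that fewer reads already fail at noise $\eta$ once $T\ge\max\{2D,K/\eta\}$. Its finite-budget optima use indicator values, and no wider values improve them. That paper excludes later access to the tokens, although latent cross-attention models such as Perceiver (Jaegle et al., 2021) return to them repeatedly. We ask: *how far do these limits move when the reader may look again?*

**What a second look changes.** The static obstruction buries a rare type under frequent ones. An adaptive reader can suppress the types it has found, and can reweight the others using their estimated counts. An adversary can respond with counts on several scales. We determine the outcome for every fixed $r\ge2$. In the range stated in the abstract, the longest solvable length is

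$$\boxed{T^*\asymp_r D\left(\frac{K}{\eta D}\right)^{2}\left(\frac1\eta\,\min\left\{1,\sqrt{\frac{K\log m}{D}}\right\}\right)^{r-2}.}\tag{1}$$

The budget $K$ is the total over all rounds. Two rounds each contribute a factor $K/(\eta D)$. Every further round contributes a larger factor, which depends on value width.

**Scope.** The converse permits arbitrary adaptive scores and values. The constructions use a known finite vocabulary, unbounded score contrast and discontinuous control between rounds. The results therefore describe the information available through the pooling interface. They do not cover positional scores or token-to-token attention.

**Contributions.**

(i) **A round–read–width law.** We give constructions and converses whose noise tolerances match up to a factor $O(r^3)$, for $r\le K\le D/(6400r^3)$ and $m\ge D^2$ (Theorem 3.1).

(ii) **A role for value width.** In this range, width $2D$ is optimal up to constants for two rounds. For three or more rounds, exponential width can beat every polynomial width by a power of $D$ (Section 3.2).

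(iii) **The limit of adaptivity.** With unrestricted rounds and width and $\eta\le10^{-4}$, we determine the deterministic read complexity up to an absolute constant (Theorem 3.2).

## 2 Adaptive reads and the resources being counted

An input is a sequence of $T\ge2D$ tokens from $D\ge2$ known types. The length $T$ is known. Let $c_i$ be the count of type $i$. The input is *complete* if every $c_i\ge1$.

A *read of width $m$* consists of weights $w_i=e^{s_i}>0$ and values $v_i\in[0,1]^m$. Its exact output is
$$A(c)=\frac{\sum_i c_iw_iv_i}{Z(c)},\qquad Z(c)=\sum_i c_iw_i.\tag{2}$$
Any $z$ with $\|z-A(c)\|_\infty\le\eta$ is a legal reply.

An *$r$-round reader* chooses each round's reads as an arbitrary function of earlier replies and its random coins. It makes at most $K$ reads in total, whatever the replies. It *solves coverage* if it decides completeness correctly with probability at least $2/3$, on every input and against every rule for choosing legal replies. A deterministic reader must therefore always be correct. Logarithms are natural.

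**Correspondence with the static model.** Equation (2) is the static read of Anonymous (2026) on prototype inputs, with value diameter $V=1$ in the infinity norm. There, complete and incomplete inputs have targets at least $\gamma$ apart. An $L$-Lipschitz decoder with error $e<\gamma/2$ thus gives a one-round reader for every $\eta<(\gamma/2-e)/L$. Noise tolerance plays the part of inverse sensitivity, and it remains meaningful across rounds. With one-hot keys, any score vector can be supplied as a query.

## 3 Sharp laws for adaptive coverage

### 3.1 How much noise can $r$ rounds tolerate?

Let $\eta^*$ be the supremum of the noise levels at which coverage is solvable with $r$ rounds, $K$ reads and width $m$.

**Theorem 3.1 (Round–read–width law).** *Let $r\ge2$, $r\le K\le D/(6400r^3)$, $m\ge D^2$ and $T\ge2D$. Define*
$$g=\frac DK,\qquad \kappa=\max\left\{1,\sqrt{\frac g{\log m}}\right\},\qquad \bar\eta=\min\left\{\frac1g,\ \left(\frac{D}{Tg^2\kappa^{r-2}}\right)^{1/r}\right\}.$$
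*There is an absolute constant $C$ for which the following hold.*

*(a) If $\eta\le\bar\eta/(Cr)$, a deterministic reader solves coverage. All its reads share one fixed value table.*

*(b) If $\eta\ge Cr^2\bar\eta$, there is an input distribution, depending only on the parameters, on which legal replies hold every randomized reader to success probability at most $0.55$.*

*In particular, $\bar\eta/(Cr)\le\eta^*\le Cr^2\bar\eta$.*

Solving for $T$ gives Equation (1) whenever $\eta\le c_r/g$, for a sufficiently small $c_r>0$.

**Mechanism of the construction.** A type is *certified* when its indicator coordinate exceeds what noise could produce. For every other type, the reader keeps an estimated count and an error radius. It then attends in inverse proportion to the estimates. A type that escapes certification either has a small estimate or was badly overestimated, and an $\ell_1$ error bound limits the total overestimation. For fixed $r$, each middle round multiplies the sum of the radii by $O(\eta\kappa)$. The last round divides the remaining types into sets light enough for a single token to be visible (Appendix B).

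**Why randomization does not help.** Assign each type independently to one of $r$ decreasing count levels. In round $t$, the adversary discloses level $t$ and replies as though all undisclosed types had their mean count. Concentration makes this legal when consecutive levels differ by a factor of order $1/(\eta\kappa)$. For the last two rounds, only one altered type has to be hidden, and a factor of order $1/(\eta g)$ suffices. A read may focus on a few types, so the adversary also discloses a short list of its highest-scoring types. These lists rarely contain the altered type (Appendix C).

### 3.2 Value width matters from the third round

For $r=2$, the quantity $\kappa$ drops out. The construction then needs only $2D$ indicator coordinates, and part (b) shows that no finite width improves on it by more than a constant.

For fixed $r\ge3$, widths polynomial in $D$ have $\kappa\asymp\max\{1,\sqrt{g/\log D}\}$, whereas widths $m\ge e^g$ have $\kappa=1$. For example, take $K=\sqrt D$, $\eta=1/D$ and $D$ large. The bound of Anonymous (2026) excludes every $T\ge2D$ for one deterministic round. Equation (1) gives the following orders for $T^*$ with the same total number of reads.

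| Rounds | Width $D^2$ | Unrestricted width |
|---|---|---|
| 2 | $D^2$ | $D^2$ |
| 3 | $D^{11/4}\sqrt{\log D}$ | $D^3$ |
| 4 | $D^{7/2}\log D$ | $D^4$ |

The assumption $m\ge D^2$ can be relaxed at logarithmic cost. Part (a) holds at width $4D$ with $\sqrt g$ in place of $\kappa$ (Appendix B). Part (b) for width $D^2$ applies to all smaller widths by padding. For $4D\le m<D^2$, this determines $\eta^*$ up to a further factor $\sqrt{2\log D}$.

### 3.3 When does the static threshold return?

Let $K^*$ be the least number of reads with which a deterministic reader solves coverage, with any number of rounds and any finite width.

**Theorem 3.2 (Unrestricted adaptivity).** *For $0<\eta\le10^{-4}$ and $T\ge2D$,*
$$\boxed{K^*\asymp\min\left\{D,\ 1+\eta D+\frac{\log T}{\log(1/\eta)}\right\},}\tag{3}$$
*with absolute constants. Moreover, $K^*=D$ if $T\ge2D\lceil4/\eta\rceil^{D-1}$.*

**Why the two costs add.** One read can give visible attention mass to only $O(1/\eta)$ types, and an input can contain about $\log T/\log(1/\eta)$ count scales. Searching every scale within every group of types would multiply these costs. Our reader instead works in phases. Each phase either certifies $\Omega(1/\eta)$ types per read, or uses two reads to remove all but a $\sqrt\eta$ fraction of the remaining tokens (Appendix D). Consequently, for $\eta$ below an absolute constant and $D$ large, $D$ reads become necessary at length $(1/\eta)^{\Theta(D)}$.

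## 4 Relation to prior theory

**Heads, stability and dilution.** The closest work is Anonymous (2026), from which we take the coverage task, the read model and coordinatewise noise. Lemma D.1 iterates its device of burying one type under the top-scoring types. Attention dilution is analyzed by Hahn (2020) and Veličković et al. (2025). Hsu and Xu (2026) give lower bounds for one head that supports both minimum and maximum through Lipschitz predictors. Yu et al. (2026) prove single-layer parameter lower bounds and conjecture that efficient approximation needs at least $D$ heads across layers. Theorem 3.2 gives an analogous threshold for noisy cross-attention, but does not settle their conjecture. We know of no earlier matching finite-length bounds for adaptive pooling.

**Statistical and conditional queries.** A read is a batch of $m$ statistical queries (Kearns, 1998) to a reweighted distribution. Replying with an average over hidden instances is a standard lower-bound technique in that model. The role of norm geometry in such queries is developed by Feldman et al. (2017) and Li et al. (2019). Restricting to chosen subsets is the basis of conditional sampling (Canonne et al., 2015), where lower bounds also use randomly placed probability scales (Acharya et al., 2018). Here noise is adversarial, a single token must be detected, and the number of reweightings is counted separately from the number of queries to each.

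**Borrowed tools.** Discarding coordinates to improve later measurements is familiar from adaptive sparse recovery (Indyk et al., 2011). Weights inverse to a current estimate appear in Candès et al. (2008). Lemma A.1 is a known kind of estimate for random sign polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). We include a proof using the block argument of Montgomery-Smith (1990) and claim no novelty for it.

**Conclusion.** Adaptivity leaves the length-uniform threshold at $D$ reads, but moves the length at which it binds from linear to exponential in $D$. For a fixed number of rounds, Equation (1) gives the exchange between reads, noise and width. The exact dependence on $r$, the corresponding law for $K$ close to $D$, and the effect of head faults remain open.

## A Value tables and probes

A set $\mathcal S\subseteq\{\pm1\}^n$ has *distortion $k$* if
$$\|a\|_1\le\frac k2\max_{\sigma\in\mathcal S}|\langle\sigma,a\rangle|\qquad\text{for all }a\in\mathbb R^n.$$
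The full cube has distortion $2$. Next take a Hadamard matrix of order between $n$ and $2n$ and keep $n$ of its columns. Its rows satisfy $\max_\sigma|\langle\sigma,a\rangle|\ge\|a\|_2$, so they have distortion $2\sqrt n$. The following lemma interpolates.

**Lemma A.1.** *For integers $1\le\ell\le n$, some set of at most $\lceil11^\ell n\log(14\sqrt n)\rceil$ sign vectors has distortion $12\sqrt{n/\ell}$.*

*Proof.* Split $[n]$ into $\ell$ blocks of size at most $2n/\ell$. Fix $a$ with $\|a\|_1=1$ and draw $\sigma$ uniformly. For a block $B$, the sum $Y=\langle\sigma_B,a_B\rangle$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge\|a_B\|_2/2)\ge3/32>1/11$. By independence, with probability at least $11^{-\ell}$,
$$\langle\sigma,a\rangle\ge\tfrac12\sum_B\|a_B\|_2\ge\tfrac13\sqrt{\ell/n}.$$
The $\ell_1$ unit sphere has an $\ell_1$-net of radius $1/(6\sqrt n)$ with at most $(13\sqrt n)^n$ points. Draw the stated number of independent sign vectors. For a given net point, all of them fail the last inequality with probability at most $(14\sqrt n)^{-n}$. Some draw therefore works for every net point. Approximating by the net gives $\max_\sigma\langle\sigma,a\rangle\ge\frac16\sqrt{\ell/n}$ on the whole sphere. ∎

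**The value table.** Partition the types into $N$ nonempty groups $G_1,\dots,G_N$ of size at most $n$. Let $\pi(i)\in[n]$ be the position of $i$ within its group. Given $\mathcal S$ of distortion $k$, set
$$v_i=\Big(e_i,\ \ (\mathbf 1\{i\notin G_a\})_{a\le N},\ \ \big(\tfrac{1+\sigma_{\pi(i)}}2\big)_{\sigma\in\mathcal S}\Big).\tag{4}$$
The width is $D+N+|\mathcal S|$. Write $\varepsilon=4\eta$.

To *probe* a nonempty subset $U$ of one group with weights $(w_i)_{i\in U}$, give all other types weight $\eta\min_Uw_i/T$ and make one read. From the reply $z$, choose a probability vector $\hat p$ on $U$ with $\|\sum_U\hat p_iv_i-z\|_\infty\le2\eta$. If none exists, stop and answer "incomplete". *Certify* each $i\in U$ with $\hat p_i>\varepsilon$.

**Lemma A.2.** *A probe never certifies an absent type. On a complete input, let $p_i=c_iw_i/\sum_Uc_jw_j$ for $i\in U$. Then $\hat p$ exists and*
$$\|\hat p-p\|_\infty\le\varepsilon,\qquad\|\hat p-p\|_1\le k\varepsilon.$$
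*In particular, every type with $p_i>2\varepsilon$ is certified.*

*Proof.* If $c_i=0$, then $z_i\le\eta$, so $\hat p_i\le3\eta<\varepsilon$. On a complete input, the attention mass outside $U$ is at most $\eta$. Hence $p$ is a feasible choice, and $\|\sum_U(\hat p_i-p_i)v_i\|_\infty\le\varepsilon$. The indicator coordinates give the first bound. Since $\hat p-p$ sums to zero, the sign coordinates give $|\langle\sigma,\hat p-p\rangle|\le2\varepsilon$ for each $\sigma\in\mathcal S$. The second bound follows. ∎

Both readers below answer "complete" only after certifying every type. They answer "incomplete" if they would exceed their read budget or cannot carry out a step. They are therefore correct on all incomplete inputs, and **their analysis may assume a complete input.**

## B Proof of Theorem 3.1(a)

Take $N=\max\{1,\lfloor K/(r+11)\rfloor\}$ groups of size at most $n=\lceil D/N\rceil$. Then $n\le4(r+11)g\le26rg$. Apply Lemma A.1 with $\ell=\min\{n,\lceil(\log m)/12\rceil\}$, which gives $k\le212\sqrt r\,\kappa$. The hypotheses imply $D>10^5$, $m>10^{10}$ and $n,N\le D\le\sqrt m$. Thus the table (4) has width at most
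$$2\sqrt m+1+11m^{0.7}\log(14m^{1/4})\le m.$$
For $C\ge48\cdot212$, the assumption $\eta\le\bar\eta/(Cr)$ gives
$$12\varepsilon n\le1,\qquad(12\varepsilon)^rn^2k^{r-2}T\le D.\tag{5}$$

**Bounding the group masses.** Let $T_a$ be the number of tokens in $G_a$.

**Lemma B.1.** *If $N\ge2$, then $N$ nonadaptive reads yield numbers $M_a\ge T_a$ with $\sum_a\min\{n,NM_a/T\}\le10N$.*

*Proof.* Give weight $N$ to $G_a$ and weight $1$ to all other types. The coordinate $\mathbf 1\{i\notin G_a\}$ has exact output $q$, where $1/q=1+NT_a/(T-T_a)$. Let $\hat q$ be the reply. Put $M_a=\min\{T,2T/(N\hat q)\}$ if $\hat q\ge2\eta$, and $M_a=T$ otherwise.

In the first case $2q/3\le\hat q\le2q$, so $M_a\ge T_a$ and $NM_a/T\le3/q$. In the second case $q<3\eta\le1/n$. In both cases $\min\{n,NM_a/T\}\le3/q$. This is at most $3+6NT_a/T$ when $T_a\le T/2$, so such groups contribute at most $9N$. At most one group has $T_a>T/2$, and it contributes at most $N$. ∎

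If $N=1$, use $M_1=T$ and make no such read.

**The state of a group.** Let $U$ be the group's uncertified types. The reader stores estimates $\hat x_i\ge0$ and radii $\rho_i>0$ for $i\in U$. The state is *valid* if, for some $\lambda\ge1$, the vector $x=\lambda c$ satisfies
$$x_i\le2\rho_i\quad(i\in U),\qquad\sum_{i\in U}\frac{|x_i-\hat x_i|}{\rho_i}\le k.\tag{6}$$
The reader need not know $\lambda$. The *potential* is $\Phi=\sum_U\rho_i$. A group with $U=\emptyset$ needs no more reads.

**Lemma B.2 (Refinement).** *One probe turns a valid state of potential $\Phi$ into a valid state of potential at most $12\varepsilon k\Phi$.*

*Proof.* Define
$$b_i=\max\{\rho_i/\Phi,\ 1/n\},\qquad d_i=\hat x_i/b_i+k\rho_i,$$
and probe $U$ with weights $1/d_i$. Then $p_i=x_i/(d_iW)$, where
$$W=\sum_U\frac{x_i}{d_i}\le\sum_Ub_i+\sum_U\frac{|x_i-\hat x_i|}{k\rho_i}\le3.$$
Let $U'$ be the types that remain uncertified, and set
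$$x_i'=3d_ip_i=\frac3Wx_i,\qquad\hat x_i'=3d_i\hat p_i,\qquad\rho_i'=3\varepsilon d_i.$$
Lemma A.2 gives (6) for the new state, with $\lambda'=3\lambda/W\ge1$.

For $i\in U'$ we have $p_i\le2\varepsilon$. By (5),
$$x_i\le6\varepsilon d_i\le6\varepsilon n\hat x_i+6\varepsilon k\rho_i\le\frac{\hat x_i}2+\frac{k\rho_i}{2n}.$$
Rearranging gives $\hat x_i/\rho_i\le2(\hat x_i-x_i)/\rho_i+k/n$. Summing and using (6) gives $\sum_{U'}\hat x_i/\rho_i\le3k$. Finally, $1/b_i\le\Phi/\rho_i$, so
$$\Phi'=3\varepsilon\sum_{U'}\Big(\frac{\hat x_i}{b_i}+k\rho_i\Big)\le3\varepsilon(3k\Phi+k\Phi).\qquad∎$$

**Round 1.** Make the reads of Lemma B.1. In the same round, probe each group with equal weights. For group $a$, put $x=M_ap$, $\hat x=M_a\hat p$ and $\rho_i=\varepsilon M_a$. By Lemma A.2 this is a valid state on the uncertified types, with $\lambda=M_a/T_a$ and potential at most $\varepsilon nM_a$.

**Rounds $2,\dots,r-1$.** Apply Lemma B.2 to each group once per round. By (5) and $D/n\le N$, the resulting potentials satisfy
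$$12\varepsilon\Phi_a\le12\varepsilon^2nM_a(12\varepsilon k)^{r-2}\le NM_a/T.\tag{7}$$

**Round $r$.** Place each group's uncertified types into bins in order. Start a new bin whenever adding the next type to the current nonempty bin would raise its total radius above $1/(6\varepsilon)$. Any two consecutive bins have total radius above $1/(6\varepsilon)$. Group $a$ therefore uses at most $\min\{n,1+12\varepsilon\Phi_a\}$ bins.

Probe each bin with equal weights. A singleton has $p_i=1$. Any other bin contains at most $1/(3\varepsilon)$ tokens, because $c_i\le x_i\le2\rho_i$. Each of its types then has $p_i\ge3\varepsilon$. Thus all types are certified.

**Read count.** If $N\ge2$, Lemma B.1 and (7) bound the last round by $11N$ reads. The total is at most $2N+(r-2)N+11N\le K$. If $N=1$, Equation (7) gives a single bin, and the total is at most $r\le K$. ∎

**Smaller widths.** For $r=2$, the $\ell_1$ estimate is never used. The sign coordinates can be omitted, leaving width $D+N\le2D$. For any $r$, the Hadamard set gives width at most $4D$ and $k=2\sqrt n\le212\sqrt{rg}$. The same proof then applies with $\sqrt g$ in place of $\kappa$.

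## C Proof of Theorem 3.1(b)

Equation (2) makes sense for all nonzero nonnegative real count vectors. Since $\sum_ic_i'w_i(v_i-A(c'))=0$,
$$A(c)-A(c')=\frac1{Z(c)}\sum_i(c_i-c_i')\,w_i\,\big(v_i-A(c')\big),\qquad\|v_i-A(c')\|_\infty\le1.\tag{8}$$
In this appendix type $D$ is a *filler*: its count is always chosen to make the total $T$.

**Lemma C.1 (Flat inputs).** *Let $h$ be an integer with $2/\eta\le h\le D$. On a fixed input distribution, legal replies hold every $K$-read reader to success probability at most $\frac12+\frac{Kh}{2(D-1)}$, regardless of rounds and width.*

*Proof.* Let $c^1$ have count $1$ on each type $i<D$. Its filler count is at least $D$. Draw $i^*$ uniformly from $[D-1]$, and obtain $c^0$ by moving the token of $i^*$ to the filler. The input is $c^b$ for a fair bit $b$.

Run the reader on the replies $A(c^1)$, and mark the $h$ non-filler types of greatest weight in each read (all of them if there are fewer). This run is independent of $(i^*,b)$, so $i^*$ is marked with probability at most $Kh/(D-1)$. If it is unmarked, (8) gives
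$$\|A(c^1)-A(c^0)\|_\infty\le\frac{w_{i^*}+w_D}{Z(c^1)}\le\frac1h+\frac1D\le\eta$$
for every read. The run is then legal for both values of $b$, and its answer is wrong for one of them. ∎

Set $h=\lfloor D/(100rK)\rfloor$. Then $h\ge64r^2$ and $h\ge g/(200r)$. If $\eta h\ge2$, Lemma C.1 proves the claim. Assume from now on that $\eta h<2$, and take $C\ge2400$. Then $\eta<400r/g<Cr^2/g$, so $\bar\eta$ equals the second term in its definition.

**The input distribution.** Put $\kappa_h=\max\{1,\sqrt{h/\log m}\}$, so that $\kappa/\sqrt{200r}\le\kappa_h\le h$. Define integer counts $u_1\ge\dots\ge u_r$ by
$$u_r=\Big\lceil\frac2{\eta h}\Big\rceil,\qquad u_{r-1}=\Big\lceil\frac{6r}{\eta h}\Big\rceil u_r,\qquad u_t=\Big\lceil\frac{6r}{\eta\kappa_h}\Big\rceil u_{t+1}\quad(t\le r-2).\tag{9}$$
Each number being rounded exceeds one, so rounding at most doubles it. Hence
$$2u_1\le\frac{(2400r^2/\eta)^r}{g^2\kappa^{r-2}}\le\frac TD.$$

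Give the types $i<D$ independent uniform levels $L_i\in[r]$, and let $c_i^\circ=u_{L_i}$. The filler count is at least $T/2\ge Du_1$. Choose $i^*$ uniformly among the level-$r$ types, or take $i^*=1$ if there are none. Obtain $c^b$ from $c^\circ$ by changing the count of $i^*$ to $b$ and adjusting the filler. The input is $c^b$ for an independent fair bit $b$. It is complete exactly when $b=1$.

We construct a *reference run* from the levels and the reader's coins, without using $i^*$ or $b$. We then show that it is usually legal for both $c^0$ and $c^1$.

**Disclosure in rounds $t<r$.** We maintain a set $U_t$, starting from $U_1=[D-1]$, with the following property. The levels outside $U_t$ have been disclosed. Given the coins and all disclosures, the levels in $U_t$ are independent and uniform on $\{t,\dots,r\}$. Earlier replies will be functions of this information, so it determines the reads of round $t$.

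First disclose which types in $U_t$ have level $t$. For each read, list $U_t$ by decreasing weight $w_{(1)}\ge w_{(2)}\ge\cdots$, breaking ties by index. Let $S_j$ count the level-$t$ types among the first $j$. Let $\nu$ be the least integer $\nu\ge h$ such that
$$S_j\ge\frac j{2r}\qquad\text{whenever }\nu\le j\le|U_t|.$$
*Mark* the first $\min\{\nu,|U_t|\}$ types and disclose their levels. After doing this for every read of the round, let $U_{t+1}$ consist of the unmarked types of $U_t$ whose level is not $t$. The marks depend only on information already disclosed, so the property is preserved.

Chernoff's bound gives $\Pr(S_j<j/(2r))\le e^{-j/(8r)}$, conditionally on the start of the round. Also, $\nu$ is at most $h$ plus the largest such $j$, taken as zero if there is none. Therefore
$$\mathbb E\nu\le h+\sum_{j\ge1}je^{-j/(8r)}\le h+64r^2\le2h.\tag{10}$$

**Undisclosed types have small influence.** Fix a read of round $t<r$ and define
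$$Z_0=u_t\sum_{i\in U_t:\,L_i=t}w_i+Du_1w_D\le Z(c^\circ),\qquad\alpha_i=\frac{w_i+w_D}{Z_0}\quad(i\in U_{t+1}).$$
These quantities are determined by the disclosures. We claim that
$$\alpha_i\le\frac{3r}{hu_t},\qquad\sum_{i\in U_{t+1}}\alpha_i\le\frac{3r}{u_t}.\tag{11}$$
We may assume $U_{t+1}\neq\emptyset$, so $\nu<|U_t|$. With $w_{(|U_t|+1)}=0$, summation by parts gives
$$\sum_{i\in U_t:\,L_i=t}w_i=\sum_jS_j\big(w_{(j)}-w_{(j+1)}\big)\ge\frac1{2r}\Big(\nu w_{(\nu)}+\sum_{j>\nu}w_{(j)}\Big).$$
Every type of $U_{t+1}$ has rank greater than $\nu\ge h$. Hence $w_i/Z_0\le2r/(hu_t)$, and these ratios sum to at most $2r/u_t$. Adding $w_D/Z_0\le1/(Du_t)$ to each proves (11).

**Replies in rounds $t<r$.** Let $\mu$ be the average of $u_{t+1},\dots,u_r$. Obtain $\bar c$ from $c^\circ$ by replacing each count in $U_{t+1}$ with $\mu$ and adjusting the filler. Reply $A(\bar c)$, which depends only on disclosed information.

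For $t=r-1$ we have $\bar c=c^\circ$. For $t\le r-2$, Equation (8) bounds the absolute value of any one coordinate of $A(c^\circ)-A(\bar c)$ by $|Y|$, where
$$Y=\sum_{i\in U_{t+1}}(c_i^\circ-\mu)\beta_i,\qquad|\beta_i|\le\alpha_i.$$
Here $\beta_i$ is that coordinate of $[w_i(v_i-A(\bar c))-w_D(v_D-A(\bar c))]/Z_0$. Given the disclosures, the $\beta_i$ are fixed, and the $c_i^\circ\in[0,u_{t+1}]$ are independent with mean $\mu$.

By (11), $|Y|\le3ru_{t+1}/u_t$ always, and $\sum\beta_i^2\le9r^2/(hu_t^2)$. Hoeffding's inequality gives
$$\Pr\left(|Y|>\frac{3ru_{t+1}}{u_t}\sqrt{\frac{\log m}h}\right)\le\frac2{m^2}.$$
Outside this event, $|Y|\le3ru_{t+1}/(\kappa_hu_t)\le\eta/2$ by (9). There are at most $Km$ coordinates in the whole run. So, except with probability $2K/m$, every reply before round $r$ is within $\eta/2$ of $A(c^\circ)$.

Suppose that $i^*$ has level $r$ and is never marked. Then $i^*\in U_{t+1}$ for every $t<r$. For either $b$, Equations (8), (9) and (11) give
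$$\|A(c^\circ)-A(c^b)\|_\infty\le u_r\alpha_{i^*}\le\frac{3ru_r}{hu_t}\le\frac\eta2.$$
The replies before round $r$ are then legal for both inputs.

**The last round.** The reference run determines the reads of round $r$. For each, mark the $h$ level-$r$ types of greatest weight, or all of them if there are fewer. Only now do we use $i^*$: complete the run by replying $A(c^0)$. If $i^*$ has level $r$ and is unmarked, then $Z(c^0)\ge hu_r\max\{w_{i^*},w_D\}$. By (8),
$$\|A(c^0)-A(c^1)\|_\infty\le\frac2{hu_r}\le\eta.$$

**Success probability.** There are fewer than $(D-1)/(2r)$ level-$r$ types with probability at most $e^{-(D-1)/(8r)}<0.01$. By (10), the expected number of marked types is at most $2Kh$. The marks do not depend on the choice of $i^*$. Hence the probability that there are enough level-$r$ types but $i^*$ is marked is at most $4rKh/(D-1)<0.05$. Finally, $2K/m<0.01$.

With probability at least $0.9$, the completed run is therefore legal for both $c^0$ and $c^1$. Neither this event nor the run depends on $b$. The adversary follows the run while its replies are legal, and replies exactly thereafter. The reader errs with probability at least $0.45$. ∎

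## D Proof of Theorem 3.2

**Lemma D.1 (One scale per read).** *Let $0<\eta\le1$, $Q=\lceil4/\eta\rceil$ and $1\le K<D$. If $T\ge2DQ^K$, no deterministic reader solves coverage with $K$ reads.*

*Proof.* We may assume that the reader makes exactly $K$ reads, one at a time. Put $u_t=DQ^{K+1-t}$ for $t\le K+1$. At read $t$, let $i_t$ have the greatest weight among the types not yet chosen. For $t\ge2$, give it count $u_t$. Give $i_1$ the count $T-\sum_{t=2}^Ku_t-(D-K)$, which is at least $u_1$. Reply with the exact output for the vector that has these counts on $i_1,\dots,i_t$ and zero elsewhere.

At the end, give each unchosen type count $1$ to obtain a complete input $c^1$. Move the token of one unchosen type to $i_1$ to obtain an incomplete input $c^0$. In either input, the types ignored at read $t$ have at most $2u_{t+1}$ tokens in total, each of weight at most $w_{i_t}$. By (8), the reply has error at most $2u_{t+1}/u_t+1/u_1\le\eta$. Both inputs admit the same run. ∎

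**Lower bound.** Probing each singleton shows $K^*\le D$. Lemma D.1 then gives $K^*=D$ when $T\ge2DQ^{D-1}$.

Suppose $K^*<D$. Clearly $K^*\ge1$. If $h=\lceil2/\eta\rceil\le D$, Lemma C.1 gives $K^*\ge(D-1)/h$. Otherwise $\eta D<3$. In both cases $1+\eta D=O(K^*)$. Lemma D.1 gives $\log T<\log(2D)+K^*\log Q$. Since $\log Q\le2\log(1/\eta)$ and $\log(2D)\le\log(1/\eta)+2\eta D$,
$$\frac{\log T}{\log(1/\eta)}\le1+2\eta D+2K^*=O(K^*).$$

**Upper bound.** Use the table (4) with one group and all sign vectors. Any nonempty set can then be probed with $\ell_1$ error at most $\delta=2\varepsilon$. Let $s=\lfloor1/(8\varepsilon)\rfloor$, so that $s\ge1/(64\eta)$.

A phase begins by probing the set $U$ of uncertified types with equal weights. Let $p$ and $\hat p$ denote the vectors of this first probe throughout the phase. Sort $U$ by decreasing $\hat p_i$ and cut it into consecutive blocks $B_1,B_2,\dots$ of size $s$. The last block may be smaller.

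*Case 1: $\hat p(U\setminus B_1)\le8\delta$.* Probe $B_1$ with weights $1/(\hat p_i+\delta/s)$ and end the phase. We have $\sum_{B_1}p_i/(\hat p_i+\delta/s)\le2s$. By Lemma A.2, a type of $B_1$ that stays uncertified satisfies
$$\frac{p_i}{\hat p_i+\delta/s}\le4\varepsilon s\le\frac12,\qquad\text{so}\qquad p_i\le(\hat p_i-p_i)+\frac\delta s.$$
These types have total $p$-mass at most $2\delta$, and $p(U\setminus B_1)\le9\delta$. The number of tokens of uncertified types is thus multiplied by at most $11\delta=88\eta\le\sqrt\eta$. That number never increases and is at least one until all types are certified. Hence there are at most $1+2\log T/\log(1/\eta)$ such phases, each using two reads.

*Case 2: $\hat p(U\setminus B_1)>8\delta$.* Put $\theta_j=\max_{i\in B_{j+1}}\hat p_i$, and consider the indices $j$ for which $B_{j+1}$ exists and $\theta_j>0$. For these indices $|B_j|=s$ and $\hat p_i\ge\theta_j$ on $B_j$. The $\theta_j$ are nonincreasing, and $s\sum_j\theta_j>8\delta$.

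Probe $B_1,B_2,\dots$ in order, with weights $1/\hat p_i$. End the phase at the first $j$ for which these probes have certified at least $js/4$ types. We show that such a $j$ exists.

Call $j$ *good* if $\sum_{B_j}|p_i-\hat p_i|\le s\theta_j/4$, and *bad* otherwise. For good $j$, we have $\sum_{B_j}p_i/\hat p_i\le5s/4$, and at least $s/2$ types in $B_j$ satisfy $p_i\ge\hat p_i/2$. Each of these has mass at least $2/(5s)>2\varepsilon$ in the probe of $B_j$, so it is certified.

If at least half the indices in every initial segment were bad, summation by parts would give $\sum_{j\text{ bad}}\theta_j\ge\frac12\sum_j\theta_j$. Then
$$\delta\ge\|p-\hat p\|_1\ge\frac s8\sum_j\theta_j>\delta,$$
a contradiction. Some initial segment is therefore more than half good, and the phase ends as described. It uses $j+1\le2j$ reads and certifies at least $js/4$ new types. All Case 2 phases together use at most $8D/s\le512\eta D$ reads.

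Combining the two cases with the singleton reader gives
$$K^*\le\min\left\{D,\ 2+512\,\eta D+\frac{4\log T}{\log(1/\eta)}\right\}.\qquad∎$$
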